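\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Norm}{\mathcal{N}}

\begin{document}
\title{Deterrence or Siege: Global-Game Selection\\ with a Well-Informed Hidden Defender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian currency-attack game of Lukyanov and Yosifov, a large investor can secretly defend the peg, and several cutoff equilibria can coexist. We ask what the game selects, among all Bayesian equilibria, when this defender is much better informed than the traders. Under a diffuse-prior condition and with the other primitives fixed, a sufficiently precise defender makes equilibrium unique. We then let the traders' noise and the ratio \(\rho\) of the defender's noise to theirs vanish together, with an attack cost \(c_S\) that is not exponentially small in the traders' precision. If the limit of \(c_S/\rho\) exceeds a constant, every equilibrium approaches the collapse threshold of a committed defense. If it lies below an explicit smaller constant, every equilibrium is a siege. On an interval of fundamentals where complete information predicts no attack, the attacking mass converges uniformly to the strength of the peg, defense is almost certain, and traders switch action unboundedly often. Between the two constants we do not classify all equilibria, but we find the exact critical value of \(c_S/\rho\) at which cutoff equilibria cease to exist.
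\end{abstract}

\section{Introduction}

Small private noise selects a single collapse threshold in the standard currency-attack game \citep{MorrisShin1998}. \citet{LukyanovYosifov2026} add a large investor who can pay, simultaneously and in secret, to absorb a mass \(\lambda\) of the attack. They show that three cutoff equilibria can then coexist, and they leave non-cutoff equilibria open. In their construction, the defender sometimes stays out when his action would have saved the peg. A large investor is often thought to be better informed than the crowd. We ask what the game selects when he is.

The difficulty is that the defender must forecast the attack as well as the fundamental \(\theta\). If traders do not use a cutoff, the attacking mass \(M(\theta)\) can cross the critical level so often that even a precise signal does not tell him whether he is needed. Whether this happens in equilibrium depends on the ratio
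\[
 \frac{c_S}{\rho}
 =\frac{\text{cost of attacking}}{\text{defender's noise}\,/\,\text{traders' noise}},
\]
where noise is measured by its standard deviation.

We first show that it cannot happen when the ratio is large. Under a diffuse-prior condition, if \(c_S>C\rho\), every equilibrium lies between the equilibria of two games in which defense is certain and the attack costs are \(c_S\) and \(c_S-C\rho\). The constant \(C\) depends only on the prior and the defense cost \(c_L\). With all other primitives fixed, a sufficiently precise defender therefore attains approximately the commitment cutoff, and we prove that the game then has exactly one Bayesian equilibrium.

A small ratio also yields a determinate prediction, but of a different kind. Let the traders' noise and \(\rho\) vanish, with \(c_S/\rho\to0\) and \(c_S\) not exponentially small in the traders' precision. Along every sequence of equilibria,
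\[
 M(\theta)\longrightarrow
 \begin{cases}
 1,&\theta<1-\lambda,\\
 \theta,&1-\lambda<\theta<1,\\
 0,&\theta>1.
 \end{cases}
\]
On the middle interval, a stronger peg draws a larger attack, of just the size needed to break it if it is undefended. On average over any compact subinterval, the defender stays out with probability asymptotic to \(c_S/c_L\), and the peg falls with probability asymptotic to \(c_S\). We call this outcome a siege. It occurs on a shorter, explicit interval whenever the limit of \(c_S/\rho\) is below
\[
 \chi_1=\kappa\,\phi\bigl(\Phi^{-1}(1-\lambda/2)\bigr),
 \qquad
 \kappa=\phi\bigl(\Phi^{-1}(c_L)\bigr)+c_L\Phi^{-1}(c_L).
\]
In the same asymptotic regime, cutoff equilibria cease to exist exactly when a finite limit of \(c_S/\rho\) falls below
\[
 \chi_2=\kappa\,\phi\bigl(\max\{\Phi^{-1}(1-\lambda),0\}\bigr).
\]

\citet{LukyanovYosifov2026} is the closest work. Their uniqueness result requires a defender who never acts, and it concerns symmetric cutoffs. Ours allows an active defender and covers asymmetric, mixed, and nonmonotone strategies. The limit of a much better informed large player goes back to \citet{CorsettiEtAl2004}, whose large trader attacks. In \citet{CorsettiEtAl2006} the large player is a lender of last resort. In both papers the large player follows a threshold rule. \citet{JannSchottmuller2021} obtain uniqueness with a secret defense investment and sufficiently many attackers, and \citet{KarpEtAl2007} obtain nonmonotone strategies from congestion. We know of no earlier global game in which the selected attack is shown to track the strength of the regime on an interval.

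Some of the ideas are familiar. The comparison of extreme attacking types is standard in global games. \citet{KajiiMorris1997} showed that a unique, strict Nash equilibrium need not be robust to incomplete information. \citet{Veiel2025} and \citet{Golden2026} relate failures of limit uniqueness in two-player supermodular games to better-response cycles. Quadratic bounds on the oscillation of Gaussian mixtures with compactly supported mixing measure are proved by complex analysis in \citet{DytsoEtAl2020} and \citet{PolyanskiyWu2020}. We need a bound of this type near the edge of a half-line, uniformly in the level being crossed, and we prove it by Rolle's theorem.

\section{Model}

The game is that of \citet{LukyanovYosifov2026}. A unit continuum of traders decide whether to attack. At the same time a defender chooses \(g\in\{0,1\}\). If a mass \(M\) attacks, the peg collapses when \(M-\lambda g\geq\theta\), where \(\lambda\in(0,1)\). An attacker pays \(c_S\in(0,1)\) and receives one if the peg collapses. The defender pays \(c_Lg\), with \(c_L\in(0,1)\), and receives one if it survives.

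The prior is \(\theta\sim\Norm(m_0,1/\tau)\). Each trader sees \(x=\theta+\varepsilon\) and the defender sees \(y=\theta+\eta\). The errors are independent centered normal variables with precisions \(\beta\) and \(\alpha\), respectively. Write \(\phi\) and \(\Phi\) for the standard normal density and CDF, and put
\[
 A=\alpha+\tau,\qquad B=\beta+\tau,\qquad
 \sigma=1/\sqrt\beta,\qquad \rho=\sqrt{\beta/\alpha},
\]
\[
 k=\Phi^{-1}(c_L),\qquad
 \kappa=\int_0^\infty\Phi(k-u)\,du=\phi(k)+kc_L .
\]
A trader's posterior is \(\Norm(m_S(x),1/B)\), with \(m_S(x)=(\beta x+\tau m_0)/B\). We label the defender's type by his posterior mean \(m=(\alpha y+\tau m_0)/A\), so that his posterior is \(\Norm(m,1/A)\).

Strategies are jointly measurable and may be asymmetric or mixed. We identify strategies that agree almost everywhere. Let \(a(x)\) be the population's average attack probability at signal \(x\), and let \(g(m)\) be the probability of defense. Exact aggregation \citep{Sun2006} gives
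\[
 M(\theta)=\int a(\theta+\sigma z)\phi(z)\,dz,
 \qquad |M'|\leq1/\sigma .
\]
Define
\[
 V=\{\theta:M(\theta)\geq\theta\},\qquad
 W=\{\theta:M(\theta)\geq\theta+\lambda\},\qquad
 P=V\setminus W .
\]
An undefended peg falls on \(V\), a defended peg falls on \(W\), and \(P\) is the pivotal set. We always have
\[
 (-\infty,0]\subset V\subset(-\infty,1],\qquad
 (-\infty,-\lambda]\subset W\subset(-\infty,1-\lambda].
\]
The gross returns to attack and to defense are
\begin{equation}\label{eq:returns}
 S(x)=\Pr(W\mid x)+\Pr(P,\,g=0\mid x),
 \qquad
 \pi(m)=\Pr(P\mid m).
\end{equation}

\begin{lemma}\label{lem:exist}
A Bayesian equilibrium exists. In every equilibrium, the equation \(S=c_S\) has a finite, nonempty set of solutions, and strategies are symmetric and pure:
\[
 a=\ind{S>c_S},\qquad g=\ind{\pi>c_L}.
\]
\end{lemma}

\begin{proof}
For any profile, \(S\) and \(\pi\) are Gaussian convolutions of bounded functions, up to an affine change of variable. They are therefore real analytic. Their limits at \(-\infty\) and \(+\infty\) are \(1,0\) and \(0,0\), respectively. Each player is thus indifferent at only finitely many types, and best replies are unique and have the stated form.

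The set of pairs \((a,g)\) of \([0,1]\)-valued functions is convex, weak-\(*\) compact, and metrizable. Weak-\(*\) convergence implies pointwise convergence of \(M\) and of \(\Pr(g=0\mid\theta)\). The functions \(M(\theta)-\theta\) and \(M(\theta)-\theta-\lambda\) are analytic and nonconstant, so the indicators of \(V\) and \(W\) converge almost everywhere. Hence \(S\) and \(\pi\) converge pointwise and best replies converge almost everywhere. The Schauder--Tychonoff theorem gives a fixed point.
\end{proof}

We use these versions of \(a\) and \(g\) throughout. A \emph{cutoff equilibrium} is one in which traders attack exactly at the signals below some \(x\), apart from a null set.

If traders use the cutoff \(x\), then \(P=(\theta_1,\theta_2]\), where \(\theta_1(x)\) and \(\theta_2(x)\) solve
\[
 \Phi\bigl((x-\theta_1)/\sigma\bigr)=\theta_1+\lambda,
 \qquad
 \Phi\bigl((x-\theta_2)/\sigma\bigr)=\theta_2 .
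\]
Put \(p=\theta_1+\lambda\in(0,1)\), so that \(x=p-\lambda+\sigma\Phi^{-1}(p)\). Against a defender who always acts, the marginal trader succeeds with probability
\begin{equation}\label{eq:Gamma}
 \Gamma(x)=\Pr(\theta\leq\theta_1(x)\mid x)
 =\Phi\!\left(\frac{\tau(p-\lambda-m_0)-\sqrt\beta\,\Phi^{-1}(p)}{\sqrt B}\right).
\end{equation}
Under the diffuse-prior condition
\begin{equation}\label{eq:diffuse}
 \tau<\sqrt{2\pi\beta},
\end{equation}
we have \(\Gamma'<0\), and \(\Gamma\) maps \(\R\) onto \((0,1)\). We call \(X(c)=\Gamma^{-1}(c)\) the \emph{commitment cutoff} at attack cost \(c\). It does not depend on \(\alpha\).

A \emph{small-noise sequence} is a sequence of games with \((\tau,m_0,\lambda,c_L)\) fixed and
\begin{equation}\label{eq:sequence}
 \beta\to\infty,\quad \rho\to0,\quad c_S\to c_0\in[0,1),\quad
 \frac{c_S}{\rho}\to\chi\in[0,\infty],\quad
 \frac{\log(1/c_S)}{\beta}\to0 .
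\end{equation}
We usually suppress the index of the sequence. Solving \(\Gamma=c_S\) in \eqref{eq:Gamma} gives \(\Phi^{-1}(p)=-\sqrt{B/\beta}\,\Phi^{-1}(c_S)+O(\sigma)\). Thus \(p\to1-c_0\), and the last condition in \eqref{eq:sequence} gives \(\sigma\Phi^{-1}(p)\to0\). Consequently,
\begin{equation}\label{eq:Xlimit}
 X(c_S)\to1-\lambda-c_0 .
\end{equation}

\section{Crossing counts and deterrence}

A precise defender makes mistakes only near the boundary of \(P\). That boundary may contain many points. The next lemma shows that few of them can lie near the highest attacking signal, whatever traders do below it.

\begin{lemma}\label{lem:cross}
Suppose \(a=0\) on \((\bar x,\infty)\). For every \(d\in\R\) and \(R>0\), the equation \(M(\theta)=\theta+d\) has at most \(4R^2+3\) solutions in \([\bar x-R\sigma,\infty)\).
\end{lemma}

\begin{proof}
Write \(\theta=\bar x+\sigma z\), \(t=\bar x+d\), and \(\tilde a(u)=a(\bar x+\sigma u)\). The equation becomes \((\tilde a*\phi)(z)=t+\sigma z\). Its left side is nonnegative, and is nonincreasing for \(z\geq0\). If \(t\leq0\), there is therefore at most one solution. Assume \(t>0\) and define
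\[
 F(z)=e^{z^2/2}\bigl[t+\sigma z-(\tilde a*\phi)(z)\bigr]
 =\int\bigl[t+\sigma u-\tilde a(u)\bigr]e^{uz}\phi(u)\,du .
\]
Let \(N\) be the least even integer with \(N\geq4R^2\), and let \(Q(u)=u(u+3R)^N\). With \(U\sim\Norm(z,1)\),
\begin{equation}\label{eq:operator}
 e^{-z^2/2}\,Q(d/dz)F(z)
 =t\,\E Q(U)+\sigma\,\E[UQ(U)]-\E[\tilde a(U)Q(U)].
\end{equation}
The second term is positive. The third, with its sign, is nonnegative, because \(\tilde a\) vanishes on \((0,\infty)\) and \(Q\leq0\) elsewhere.

We claim that \(\E Q(U)\geq0\) for \(z\geq-R\). Put \(\mu=z+3R>0\) and \(e_j=\E(U+3R)^j\). Gaussian integration by parts gives \(e_{j+1}=\mu e_j+je_{j-1}\). All \(e_j\) are therefore positive, \(e_{j+1}\geq\mu e_j\), and \(e_N\leq(\mu+N/\mu)e_{N-1}\). Moreover,
\[
 \E Q(U)=e_{N+1}-3Re_N=ze_N+Ne_{N-1}.
\]
This is positive for \(z\geq0\). For \(z=-w\) with \(0\leq w\leq R\), it is at least
\[
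 \frac{e_{N-1}}{\mu}\bigl[N(\mu-w)-w\mu^2\bigr]\geq0,
\]
since \(\mu-w\geq R\) and \(w\mu^2=w(3R-w)^2\leq4R^3\).

Thus \eqref{eq:operator} is positive on \([-R,\infty)\). Each of the \(N+1\) factors of \(Q(d/dz)\) has the form \(e^{-bz}(d/dz)e^{bz}\) with \(b\) real. By Rolle's theorem, each factor lowers the number of zeros on that interval by at most one. Hence \(F\) has at most \(N+1<4R^2+3\) zeros there.
\end{proof}

\begin{lemma}\label{lem:leak}
There is a constant \(C=C(\tau,m_0,c_L)\) with the following property. If \eqref{eq:diffuse} holds, \(a=0\) on \((\bar x,\infty)\), and the defender best responds, then
\[
 \Pr(P,\,g=0\mid\bar x)\leq C\rho .
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on \((\tau,m_0,c_L)\). Each point \(\theta\) of \(\partial P\) lies in \([-1,1]\) and solves \(M(\theta)=\theta\) or \(M(\theta)=\theta+\lambda\). Its standardized position \(z=\sqrt B(\theta-m_S(\bar x))\) satisfies
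\[
 (\bar x-\theta)/\sigma=-\sqrt{B/\beta}\,z+\tau\sigma(\theta-m_0).
\]
By \eqref{eq:diffuse}, \(\tau\sigma<\sqrt{2\pi}\) and \(B/\beta<1+2\pi/\tau\). Lemma~\ref{lem:cross} therefore bounds the number of boundary points with \(|z|\leq R\) by \(C_1(1+R^2)\). Summing over all boundary points gives \(\sum_j\phi\bigl((|z_j|-1)^+\bigr)\leq C_2\). It follows that, for every \(\Delta>0\),
\begin{equation}\label{eq:tube}
 \Pr\bigl(\operatorname{dist}(\theta,\partial P)\leq\Delta\mid\bar x\bigr)
 \leq\max\{1,2C_2\}\sqrt B\,\Delta .
\end{equation}
For \(\sqrt B\Delta<1\) this is a union bound, and otherwise it is trivial.

Let \(k_1=\Phi^{-1}((1+c_L)/2)\). If \(P\) contains a neighborhood of the interval \([m-k_1/\sqrt A,\,m+k_1/\sqrt A]\), then \(\pi(m)>c_L\) and the defender acts. Also \(m-\theta=(\alpha\eta+\tau(m_0-\theta))/A\) and \(\tau/A\leq\sqrt{\tau/\alpha}\). On the event \(\{\theta\in P,\ g=0\}\), we thus have
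\[
 \operatorname{dist}(\theta,\partial P)
 \leq|\theta-m|+\frac{k_1}{\sqrt A}
 \leq|\eta|+\frac{k_1+\sqrt\tau(1+|m_0|)}{\sqrt\alpha}.
\]
The error \(\eta\) is independent of \(\theta\) and the trader's signal. Applying \eqref{eq:tube} conditionally on \(\eta\) and taking expectations gives the bound \(C_3\sqrt{B/\alpha}\leq C\rho\).
\end{proof}

From now on, \(C\) denotes this constant.

\begin{proposition}\label{prop:sandwich}
Suppose \eqref{eq:diffuse} holds. In every Bayesian equilibrium, traders attack at all signals below \(X(c_S)\). If \(c_S>C\rho\), they attack at no signal above \(X(c_S-C\rho)\), and every solution of \(S=c_S\) lies between these two cutoffs.
\end{proposition}

\begin{proof}
Let \(\underline x\) and \(\bar x\) be the smallest and largest solutions of \(S=c_S\). Everyone attacks below \(\underline x\), so \(W\supset(-\infty,\theta_1(\underline x)]\). Hence \(c_S=S(\underline x)\geq\Gamma(\underline x)\), that is, \(\underline x\geq X(c_S)\). Nobody attacks above \(\bar x\), so \(W\subset(-\infty,\theta_1(\bar x)]\). Equation \eqref{eq:returns} and Lemma~\ref{lem:leak} give \(c_S\leq\Gamma(\bar x)+C\rho\), that is, \(\bar x\leq X(c_S-C\rho)\).
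\end{proof}

\begin{corollary}\label{cor:deter}
Consider a small-noise sequence with \(\chi>C\), and put \(\theta^*=1-\lambda-c_0\). Along any sequence of equilibria, \(M(\theta)\to\ind{\theta<\theta^*}\) locally uniformly on \(\theta\neq\theta^*\). The collapse indicator converges in probability to \(\ind{\theta<\theta^*}\). If \(\theta^*\geq0\), the ex ante probability of defense tends to zero.
\end{corollary}

\begin{proof}
The cost \(c_S-C\rho\) tends to \(c_0\) and eventually exceeds a fixed positive multiple of \(c_S\). By \eqref{eq:Xlimit}, both cutoffs in Proposition~\ref{prop:sandwich} tend to \(\theta^*\). This proves the first claim. States below \(\theta^*\) eventually lie in \(W\), and states above \(\max\{\theta^*,0\}\) eventually lie outside \(V\). If \(\theta^*<0\), compact subsets of \((\theta^*,0)\) eventually lie in \(P\), so the defender acts there with probability tending to one. If \(\theta^*\geq0\), then \(c_L\Pr(g=1)\leq\Pr(P)\to0\).
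\end{proof}

For exact uniqueness we need a formula for the defender's mistakes against a cutoff \(x\). Put \(w=\theta_2-\theta_1\). When \(\sqrt Aw\) is large, he acts exactly when
\[
 \theta_1+\xi/\sqrt A<m<\theta_2-\xi/\sqrt A,
\]
where \(\xi<\sqrt Aw/2\) solves
\begin{equation}\label{eq:xi}
 \Phi(\xi)-\Phi(\xi-\sqrt Aw)=c_L .
\end{equation}
Note that \(\xi\to k\) as \(\sqrt Aw\to\infty\). Let \(f(\cdot\mid x')\) be the posterior density of a trader with signal \(x'\). Conditioning on \(\theta\), the probability \(\Pr(P,\,g=0\mid x')\) equals
\begin{equation}\label{eq:Lambda}
 \Lambda(x';x)=\int_0^w\Bigl[
 \Phi(\xi_1-\sqrt\alpha u)f(\theta_1+u\mid x')
 +\Phi(\xi_2-\sqrt\alpha u)f(\theta_2-u\mid x')\Bigr]du,
\end{equation}
where
\[
 \xi_1=\xi\sqrt{A/\alpha}+\frac{\tau(\theta_1-m_0)}{\sqrt\alpha},
 \qquad
 \xi_2=\xi\sqrt{A/\alpha}-\frac{\tau(\theta_2-m_0)}{\sqrt\alpha}.
\]

\begin{proposition}\label{prop:unique}
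Fix all primitives except \(\alpha\), and suppose \eqref{eq:diffuse} holds. For all sufficiently large \(\alpha\), the game has exactly one Bayesian equilibrium. It is a cutoff equilibrium, and its cutoff is \(X(c_S)+O(\alpha^{-1/2})\).
\end{proposition}

\begin{proof}
Put \(x_0=X(c_S)\) and take any sequence of equilibria with \(\alpha\to\infty\). By Proposition~\ref{prop:sandwich}, \(a\) differs from the cutoff strategy \(x_0\) only within \(O(\alpha^{-1/2})\) of \(x_0\). Hence \(M\) and \(M'\) converge uniformly to their values under that cutoff. Eventually \(M'<1\) everywhere, so \(W\) and \(V\) are half-lines whose endpoints tend to \(\theta_1(x_0)\) and \(\theta_2(x_0)\). At each state strictly between these limits, the probability of defense tends to one. The difference between \(\Pr(\text{collapse}\mid\theta)\) and \(\ind{\theta\leq\theta_1(x_0)}\) thus tends to zero in \(L^1(\R)\). It follows that \(S'\) converges uniformly to the derivative of \(\Phi(\sqrt B[\theta_1(x_0)-m_S(x)])\), which is strictly negative near \(x_0\). All solutions of \(S=c_S\) approach \(x_0\), so eventually there is only one.

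For large \(\alpha\), every equilibrium is therefore a cutoff near \(x_0\) that solves
\begin{equation}\label{eq:root}
 \Gamma(x)+\Lambda(x;x)=c_S .
\end{equation}
On a compact neighborhood of \(x_0\), the functions \(\theta_1,\theta_2\) are smooth and independent of \(\alpha\), and \(w\) is bounded away from zero. Differentiating \eqref{eq:xi} gives
\[
 \frac{d\xi}{dw}=-\frac{\sqrt A\,\phi(\xi-\sqrt Aw)}{\phi(\xi)-\phi(\xi-\sqrt Aw)}\to0
\]
uniformly there. So the \(\xi_j\) and their derivatives in \(x\) are bounded. Now set \(x'=x\) in \eqref{eq:Lambda} and differentiate in \(x\). The boundary term tends to zero. The differentiated integrand is bounded by a constant times \(\sum_j(\phi+\Phi)(\xi_j-\sqrt\alpha u)\), whose integral is \(O(\alpha^{-1/2})\). Since \(\Gamma'<0\), the left side of \eqref{eq:root} is strictly decreasing on the neighborhood for large \(\alpha\). There is at most one equilibrium, and Lemma~\ref{lem:exist} supplies one.
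\end{proof}

In particular, take the three-equilibrium example of \citet{LukyanovYosifov2026}, in which \(\alpha=20\). Raising \(\alpha\) far enough, with nothing else changed, leaves a single equilibrium of any kind.

\section{The siege mechanism}

Throughout this section, fix a small-noise sequence with \(\chi<\chi_1\) and an arbitrary equilibrium of each game in it. With \(Z\) standard normal, define
\begin{equation}\label{eq:that}
 \hat\theta=\Pr\bigl(\kappa\phi(Z)>\chi\bigr).
\end{equation}
The condition \(\chi<\chi_1\) is equivalent to \(\hat\theta>1-\lambda\), and \(\hat\theta=1\) when \(\chi=0\).

The quantity \(\hat\theta\) measures the attack provoked by a lapse in defense. Where the defender stops acting, his marginal types leave a mass of about \(\kappa/\sqrt\alpha\) of vulnerable states unprotected. A trader whose signal is \(z\) standard deviations away then succeeds with probability at least about \(\rho\kappa\phi(z)\). This draws in a fraction \(\hat\theta\) of the market. At states below \(\hat\theta\), that attack is large enough to bring the defender back.

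To make this precise, put \(v(m)=\Pr(V\mid m)\). Then \(v\geq\pi\) and \(|v'|\leq\sqrt A\). Let \(h(m\mid x)\) be the density of the defender's type given a trader's signal. By \eqref{eq:returns},
\begin{equation}\label{eq:kernel}
 0\leq S(x)-\int(1-g(m))\Pr(V\mid x,m)\,h(m\mid x)\,dm
 \leq\Pr(\theta\leq1-\lambda\mid x).
\end{equation}
We use three facts, each uniform for \(x\) in a bounded set.
\begin{enumerate}
\item[(G1)] The density \(h(\cdot\mid x)\) is normal, with mean \(x+o(\sigma)\) and standard deviation \((1+o(1))\sigma\).
\item[(G2)] For fixed \(L\), \(\Pr(V\mid x,m)=v(m)+o(1)\) uniformly over \(|m-x|\leq L\sigma\).
\item[(G3)] For fixed \(\delta>0\), the events \(|\theta-x|>\delta\) and \(|m-\theta|>\delta\) have probability \(o(c_S)\), both given \(x\) and ex ante.
\end{enumerate}
For (G1), the mean is \((\alpha m_S(x)+\tau m_0)/A\) and the variance is \((\alpha/A)^2(1/B+1/\alpha)\). For (G2), the posterior given \((x,m)\) is normal with mean \((Am+\beta x)/(A+\beta)\) and precision \(A+\beta\). Its mean is within \(L\rho/\sqrt A\) of \(m\), and \(\beta/A\to0\). Its total-variation distance from \(\Norm(m,1/A)\) therefore tends to zero. Fact (G3) follows from Gaussian tail bounds and \(\log(1/c_S)=o(\beta)\). We also use \(1/(\sigma\sqrt A)\sim\rho\to0\).

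\begin{lemma}\label{lem:nolull}
For every \(\bar t<\hat\theta\),
\[
 \liminf\,\inf_{m\leq\bar t}v(m)>0,
 \qquad
 \liminf\,\inf_{\theta\leq\bar t}\bigl[M(\theta)-\theta\bigr]\geq0 .
\]
\end{lemma}

\begin{proof}
Suppose that \(v(m^+)\to0\) along a subsequence, with \(m^+\leq\bar t\). Since \(v(-\infty)=1\), there is a largest \(m^-<m^+\) with \(v(m^-)=c_L\). The inclusion \(V\supset(-\infty,0]\) gives \(m^-\geq-k/\sqrt A\), so \(m^-\) stays bounded. On \((m^-,m^+]\) we have \(\pi\leq v<c_L\), and hence \(g=0\).

For \(u\geq0\), the likelihood ratio of the posterior at \(m^-+u/\sqrt A\) to the posterior at \(m^-\) is nondecreasing in \(\theta\). Among sets of probability \(c_L\) under the latter, a lower half-line therefore has the least probability under the former. This gives
\[
 v(m^-+u/\sqrt A)\geq\Phi(k-u).
\]
In particular, \(\sqrt A(m^+-m^-)\to\infty\).

Fix \(z\in\R\) and \(L>0\). Restrict the integral in \eqref{eq:kernel} to \((m^-,m^-+L/\sqrt A)\). By (G1) and (G2),
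\[
 S(m^-+\sigma z)\geq\frac{1}{\sigma\sqrt A}
 \left[\phi(z)\int_0^L\Phi(k-u)\,du-o(1)\right].
\]
Letting \(L\to\infty\) yields \(\liminf S(m^-+\sigma z)/\rho\geq\kappa\phi(z)\). Thus \(a(m^-+\sigma z)=1\) eventually, for each \(z\) with \(\kappa\phi(z)>\chi\). Fatou's lemma gives \(\liminf M(m^-)\geq\hat\theta\).

Since \(m^-\leq\bar t<\hat\theta\) and \(|M'|\leq1/\sigma\), the set \(V\) eventually contains all states within \(\sigma(\hat\theta-\bar t)/2\) of \(m^-\). But \(\sigma\sqrt A\to\infty\), so \(v(m^-)\to1\). This contradicts \(v(m^-)=c_L\) and proves the first claim.

If \(M(\theta)\leq\theta-\delta\) along a subsequence, with \(\theta\leq\bar t\) and \(\delta>0\) fixed, then eventually \(V\) contains no state within \(\delta\sigma/2\) of \(\theta\). Hence \(v(\theta)\to0\), contrary to the first claim.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let \(I\subset(1-\lambda,\hat\theta)\) be a compact interval. There is a constant \(K\) such that, eventually, every interval \(J\subset I\) of length at most \(\sigma\) satisfies
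\[
 \int_J(1-g(m))\,dm\leq Kc_S\sigma .
\]
\end{lemma}

\begin{proof}
Choose \(\bar t\in(\max I,\hat\theta)\), and choose \(L\) with \(2\Phi(L)-1>\bar t\). There is nothing to prove unless \(g(m)=0\) for some \(m\in J\). In that case some \(\theta\) within \(\sigma\) of \(m\) is not pivotal, since otherwise \(\pi(m)\geq2\Phi(\sigma\sqrt A)-1>c_L\). Eventually this state exceeds \(1-\lambda\), so it is not in \(W\). Hence it is not in \(V\), and \(M(\theta)<\theta<\bar t\).

By the choice of \(L\), some signal \(x\) within \(L\sigma\) of \(\theta\) does not attack, so \(S(x)\leq c_S\). All of \(J\) lies within \((L+2)\sigma\) of \(x\). By (G1), (G2), and Lemma~\ref{lem:nolull}, the product \(\Pr(V\mid x,m)h(m\mid x)\) is at least \(1/(K\sigma)\) on \(J\), for a fixed \(K\). The claim follows from \eqref{eq:kernel}.
\end{proof}

These bounds allow us to magnify an equilibrium around any state and pass to a limit. In that limit the attack never falls short of the peg's strength, and it succeeds only where the two are equal. The next lemma shows that such a limit is necessarily uniform.

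\begin{lemma}\label{lem:rigid}
Let \(t\in(0,1)\), let \(a:\R\to[0,1]\) be measurable, and let \(\nu\) be a nonnegative measure with \(\sup_z\nu([z,z+1])<\infty\). Suppose that
\begin{enumerate}
\item[(a)] \(a*\phi\geq t\) everywhere, and \(\nu(\{a*\phi>t\})=0\);
\item[(b)] \(a=1\) almost everywhere on \(\{\nu*\phi>1\}\), and \(a=0\) almost everywhere on \(\{\nu*\phi<1\}\).
\end{enumerate}
Then \(a=t\) almost everywhere and \(\nu\) is Lebesgue measure.
\end{lemma}

\begin{proof}
Convolution with \(\phi\) is injective on tempered distributions, because the Fourier transform of \(\phi\) has no zeros. Put
\[
 b=a-t,\qquad \omega(dz)=\nu(dz)-dz,\qquad U=b*\phi,\qquad Y=\omega*\phi .
\]
It suffices to show that \(U=Y=0\). By (a), \(U\geq0\) and \(U\,d\omega=-U\,dz\). By (b), \(bY\geq\epsilon|Y|\) almost everywhere, where \(\epsilon=\min\{t,1-t\}\). Define
\[
 \Psi(p)=\int\left[\int\bigl(\ind{x\leq p}-\ind{z\leq p}\bigr)b(x)\phi(x-z)\,dx\right]\omega(dz).
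\]
The inner integral, even with absolute values, is at most \(\Phi(-|z-p|)\). Since \(|\omega|\) has uniformly bounded mass on unit intervals, \(\Psi\) is well defined and bounded. For \(p<q\), Fubini's theorem gives
\begin{equation}\label{eq:flux}
 \Psi(q)-\Psi(p)=\int_p^q bY\,dx-\int_{(p,q]}U\,d\omega
 \geq\int_p^q\bigl(\epsilon|Y|+U\bigr)\,dx .
\end{equation}
Thus \(U\) is integrable. It is also Lipschitz, so it tends to zero at \(\pm\infty\).

Any weak-\(*\) limit of the translates \(b(p+\cdot)\), as \(|p|\to\infty\), therefore has zero convolution with \(\phi\) and must vanish. So these translates converge weak-\(*\) to zero. At \(z=p+u\), the inner integral in \(\Psi(p)\) equals
\[
 \int_{-\infty}^0b(p+x)\phi(x-u)\,dx\quad(u>0),
 \qquad
 -\int_0^\infty b(p+x)\phi(x-u)\,dx\quad(u\leq0).
\]
Both expressions are \(1\)-Lipschitz in \(u\) and tend to zero pointwise, hence locally uniformly. Together with the bound \(\Phi(-|u|)\), this gives \(\Psi(p)\to0\) as \(|p|\to\infty\). Letting \(p\to-\infty\) and \(q\to\infty\) in \eqref{eq:flux} proves that \(U=Y=0\).
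\end{proof}

\begin{proposition}\label{prop:siege}
Consider a small-noise sequence with \(\chi<\chi_1\), and let \(I\) be a nondegenerate compact interval in \((1-\lambda,\hat\theta)\). Along any sequence of Bayesian equilibria:
\begin{enumerate}
\item[(i)] \(\sup_{\theta\in I}|M(\theta)-\theta|\to0\) and \(\sup_{x\in I}|S(x)/c_S-1|\to0\);
\item[(ii)] \(\Pr(\text{collapse}\mid\theta\in I)\sim c_S\) and \(\Pr(g=0\mid\theta\in I)\sim c_S/c_L\);
\item[(iii)] the number of switches between attacking and not attacking in \(I\), divided by \(\sqrt\beta\), tends to infinity.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose a compact interval \(I'\subset(1-\lambda,\hat\theta)\) whose interior contains \(I\). Let \(t_n\in I\) be arbitrary. Define \(a_n(z)=a(t_n+\sigma z)\) and
\[
 \nu_n(du)=c_S^{-1}(1-g(m))\,v(m)\,\ind{m\in I'}\,du,
 \qquad m=t_n+\sigma u .
\]
By Lemma~\ref{lem:sparse}, \(\nu_n\) gives mass at most \(K\) to each unit interval. Along a subsequence, \(t_n\to t\), \(a_n\to a_\infty\) weak-\(*\), and \(\nu_n\to\nu\) vaguely. Then
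\begin{equation}\label{eq:blowup}
 M(t_n+\sigma z)\to(a_\infty*\phi)(z),
 \qquad
 S(t_n+\sigma z)/c_S\to(\nu*\phi)(z).
\end{equation}
The first convergence is locally uniform, by the Lipschitz bound on \(M\).

To prove the second, use \eqref{eq:kernel} at \(x=t_n+\sigma z\). By (G3), its right side and the contribution of types outside \(I'\) are \(o(c_S)\). By (G1) and Lemma~\ref{lem:sparse}, types in \(I'\) with \(|m-x|>L\sigma\) contribute at most \(\epsilon_Lc_S\), where \(\epsilon_L\to0\) as \(L\to\infty\). By (G1), (G2), and Lemma~\ref{lem:sparse}, the remaining types contribute
\[
 c_S\left[\int_{|u-z|\leq L}\phi(z-u)\,\nu_n(du)+o(1)\right].
\]
Finally, \((\nu_n*\phi)(z)\to(\nu*\phi)(z)\) by vague convergence and the uniform bound on local mass. Letting \(L\to\infty\) proves the second limit.

We now check the hypotheses of Lemma~\ref{lem:rigid}. Condition (b) follows from \eqref{eq:blowup} and \(a=\ind{S>c_S}\). Lemma~\ref{lem:nolull} gives \(a_\infty*\phi\geq t\). Suppose \((a_\infty*\phi)(z)>t\). For some \(\delta>0\), all states within \(2\delta\sigma\) of \(t_n+\sigma z\) eventually belong to \(V\). They exceed \(1-\lambda\), so they are pivotal. Because \(\sigma\sqrt A\to\infty\), every defender type within \(\delta\sigma\) of that point eventually acts. Hence \(\nu\) vanishes near \(z\), which proves (a).

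Thus \(a_\infty=t\) and \(\nu\) is Lebesgue measure, for every choice of \(t_n\) and every convergent subsequence. Setting \(z=0\) in \eqref{eq:blowup} proves (i).

For (iii), fix \(\delta>0\). If \(a_n\) were almost everywhere constant on \([0,\delta]\) along a subsequence, its weak-\(*\) limit there would be zero or one rather than \(t\). So eventually every subinterval of \(I\) of length \(\delta\sigma\) contains a switch. Since \(\delta\) is arbitrary, (iii) follows.

For (ii), we first show that \(\liminf\inf_Iv\geq c_L\). Otherwise, choose \(t_n\) with \(v(t_n)\leq c_L-\delta\) along a subsequence. Then \(g=0\) within \(\delta/\sqrt A\) of \(t_n\), and \(v\) is bounded away from zero there by Lemma~\ref{lem:nolull}. So \(\nu_n\) gives mass at least a fixed positive multiple of \(\rho/c_S\) to an interval shrinking to zero. As \(\chi<\infty\), the limit \(\nu\) would have an atom, a contradiction.

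On the other hand, \(g(m)=0\) implies \(v(m)\leq c_L+\Pr(W\mid m)\), and the last term tends to zero uniformly on \(I\). Hence \(v\to c_L\) uniformly on the inactive types in \(I\). The same holds on slightly larger intervals. Since \(\nu_n([0,1])\to1\) for every choice of \(t_n\),
\[
 \int_t^{t+\sigma}(1-g(m))\,dm=(1+o(1))\,\sigma c_S/c_L
 \quad\text{uniformly in }t\in I .
\]
The marginal densities of \(m\) and \(x\) converge uniformly to the prior density. The last display and (i) therefore give
\[
 \Pr(g=0,\,m\in I)\sim\frac{c_S}{c_L}\Pr(\theta\in I),
 \qquad
 \Pr(\text{collapse},\,x\in I)\sim c_S\Pr(\theta\in I).
\]
Apply these formulas to \(I\) enlarged and shrunk by a small fixed \(\delta\). Use (G3) to bound the corresponding probabilities for the event \(\theta\in I\) from above and below, and let \(\delta\to0\). This proves (ii).
\end{proof}

\begin{corollary}\label{cor:saw}
Consider a small-noise sequence with \(\chi=0\). Along any sequence of equilibria, \(M(\theta)\) tends to \(1\) for \(\theta<1-\lambda\), to \(\theta\) for \(1-\lambda<\theta<1\), and to \(0\) for \(\theta>1\).
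\end{corollary}

\begin{proof}
The first case follows from the lower bound in Proposition~\ref{prop:sandwich} and \eqref{eq:Xlimit}. The second is Proposition~\ref{prop:siege}, with \(\hat\theta=1\). For the third, fix \(\delta>0\). By (G3), every \(x\geq1+\delta\) satisfies \(S(x)\leq\Pr(\theta\leq1\mid x=1+\delta)=o(c_S)\), so eventually no such signal attacks.
\end{proof}

\section{The exact range of cutoff equilibria}

A siege rules out a cutoff. We now locate the point at which cutoff equilibria disappear. Put \(q=\Phi^{-1}(1-\lambda)\), so that \(\chi_2=\kappa\sup_{z>0}\phi(q+z)\).

\begin{proposition}\label{prop:cutoff}
Consider a small-noise sequence with \(\chi<\infty\). If \(\chi<\chi_2\), all but finitely many of its games have no cutoff equilibrium. If \(\chi>\chi_2\), all but finitely many have one.
\end{proposition}

\begin{proof}
First take any sequence of cutoffs with \(x\to1-\lambda\) and \(\Gamma(x)\to0\), and let the defender best respond. Then \((x-\theta_2)/\sigma\to q\) and \((x-\theta_1)/\sigma\to\infty\). Hence \(\sqrt Aw\to\infty\), and \eqref{eq:Lambda} applies with \(\xi_1,\xi_2\to k\).

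Write \(\zeta_j(x')=\sqrt B(\theta_j-m_S(x'))\) and \(T(x')=\Phi(\zeta_1(x'))\). Then \(S(x')=T(x')+\Lambda(x';x)\) and \(T(x)=\Gamma(x)\). The derivatives of \(f(\theta\mid x')\) in \(\theta\) and in \(x'\) are bounded by \(B\). Equation \eqref{eq:Lambda} therefore gives, uniformly in \(x'\in\R\),
\begin{equation}\label{eq:atoms}
 \Lambda(x';x)=\rho\bigl[\kappa\phi(\zeta_1(x'))+\kappa\phi(\zeta_2(x'))+o(1)\bigr],
 \qquad
 \frac{\partial\Lambda}{\partial x'}=O(\rho/\sigma).
\end{equation}
Moreover, \(\zeta_1\to-\infty\) uniformly on \(x'\geq x-\sigma\), and \(\zeta_2(x+\sigma z)\to-(q+z)\) for each fixed \(z\). Since \(\zeta_2\) is decreasing,
\begin{equation}\label{eq:right}
 \sup_{x'\geq x}\Lambda(x';x)\leq\rho(\chi_2+o(1)).
\end{equation}

Suppose cutoff equilibria \(x\) exist along a subsequence. Then \(\Gamma(x)\leq c_S\to0\), and \eqref{eq:Xlimit} gives \(\liminf x\geq1-\lambda\). Suppose further that \(x\geq1-\lambda+4\delta\) infinitely often, with \(0<4\delta<\lambda\). In those games, \(P\) eventually contains \([1-\lambda+\delta,\,1-\lambda+3\delta]\). The defender then acts at all types within \(\delta/2\) of \(x'=1-\lambda+2\delta\). By (G3), which uses only \eqref{eq:sequence}, we get \(S(x')=o(c_S)\), although \(x'<x\). This contradiction shows that \(x\to1-\lambda\). For every \(z>0\), the inequality \(S(x+\sigma z)\leq c_S\) and \eqref{eq:atoms} now give \(\kappa\phi(q+z)\leq\chi\). Hence \(\chi\geq\chi_2\).

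Conversely, suppose \(\chi>\chi_2\), and choose \(\epsilon>0\) with \(\chi_2+\epsilon<\chi\). Both ends of the interval \([X(c_S),X(\epsilon\rho)]\) tend to \(1-\lambda\), and \(\epsilon\rho\leq\Gamma\leq c_S\) on it. The preceding estimates thus hold uniformly over these cutoffs. The continuous function \(\Gamma(x)+\Lambda(x;x)\) exceeds \(c_S\) at the left end. By \eqref{eq:right}, it is eventually below \(c_S\) at the right end. Choose \(x\) in the interval with \(S(x)=\Gamma(x)+\Lambda(x;x)=c_S\).

It remains to check the incentives at other signals. Since \(\phi(\zeta)/\Phi(\zeta)\to\infty\) as \(\zeta\to-\infty\), we have \(-\sigma T'/T\to\infty\) uniformly on \(x'\geq x-\sigma\). By \eqref{eq:atoms}, \(S\) is therefore strictly decreasing on the interval where \(x'\geq x-\sigma\) and \(T(x')\geq\epsilon\rho\). This interval contains \(x\). To its right, \eqref{eq:right} gives \(S\leq\rho(\epsilon+\chi_2+o(1))<c_S\). To its left, \(S\geq T(x-\sigma)\). Because \(T(x-\sigma)/T(x)\to\infty\) and \(T(x)\geq\epsilon\rho\), this bound eventually exceeds \(c_S\). Thus \(S>c_S\) below \(x\) and \(S<c_S\) above it, and \(x\) is an equilibrium cutoff.
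\end{proof}

The two explicit constants can be close. The capacity and defense cost used by \citet{LukyanovYosifov2026} are \(\lambda=0.8\) and \(c_L=0.71\). At these values, \(\chi_1\approx0.284\) and \(\chi_2\approx0.293\). Along small-noise sequences, every equilibrium is a siege below the first number, and cutoff equilibria return at the second.

Nonexistence does not require the attack cost to vanish. Fix \(\chi'<\chi_2\). There is \(\rho_0>0\) such that, for any fixed \(\rho<\rho_0\) and \(c_S\leq\chi'\rho\), no cutoff equilibrium exists once \(\beta\) is large enough. Otherwise a diagonal argument would produce a small-noise sequence contradicting Proposition~\ref{prop:cutoff}.

\section{Interpretation and scope}

Under complete information, each state in \((1-\lambda,1)\) has one Nash equilibrium, in which nobody attacks or defends. Any attack large enough to matter would be met by a defense and would fail. Deterrence reproduces this outcome. The siege does not, even though both kinds of noise vanish. It resembles an equilibrium with an endogenous sharing rule, in the sense of \citet{SimonZame1990}. The attack exactly ties with the peg's strength. An undefended peg loses the tie with probability \(c_L\), which makes the defender indifferent. He stays out with probability \(c_S/c_L\), which makes traders indifferent. Fine alternation of pure strategies generates these probabilities, and Proposition~\ref{prop:siege} shows that no equilibrium avoids them.

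The peg almost always survives on the siege interval, as it does there under deterrence. The difference lies in the cost. A deterring defender almost never acts at those states, while a besieged one almost always does. With cheap attacks, it is therefore not enough for his information to be much better than the market's. His relative noise must fall to the order of the attack cost before he can protect the peg without using his capacity.

The results have limits. They concern Gaussian signals and a defender whose relative noise is small. We have not optimized \(C\) or quantified the precision required in Proposition~\ref{prop:unique}. For \(\chi_1\leq\chi\leq C\), we determine when cutoff equilibria exist, apart from the boundary case \(\chi=\chi_2\), but we do not classify the other equilibria. For \(0<\chi<\chi_1\), we do not determine behavior on \([\hat\theta,1]\). Finally, the siege result establishes a unique limiting outcome on its interval. It does not claim that the strategies producing that outcome are unique.

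\end{document}
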